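\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mx}{m_{\mathrm{x}}}
\newcommand{\my}{m_{\mathrm{y}}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{tr}}}
\newcommand{\Emono}{\mathcal{E}_{\mathrm{mono}}}
\newcommand{\Etwo}{\mathcal{E}_{\mathrm{two}}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{On the price of training deep operator networks in two steps}
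\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-step method of Lee and Shin fits the trunk of a deep operator network (DeepONet) to the outputs and then fits the branch. It reaches the same minimum as monolithic training when the branch can interpolate arbitrary data. We determine how much is lost when it cannot. In $L^2$ the error grows by a factor of at most $\sqrt2$ for every architecture, this factor is sharp, and nothing is lost if the trunk loss is zero. In $L^p$ with $p\ne2$, the worst-case factor at zero trunk loss is $(\frac12+o(1))(2N)^{|1/2-1/p|}$, where $N$ is the width of the DeepONet. This loss resists overparameterization. On suitable data, a small monolithic network is accurate, while the two-step trunk with a two-layer ReLU branch does essentially no better than predicting zero, even if that branch has unlimited width and a path norm exponential in a power of the input dimension. Moreover, every method that selects a trunk of width polynomial in $N$ from the outputs alone can lose a power of $N$ against a monolithic network of width $N$.
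\end{abstract}

\section{Introduction}
A deep operator network \cite{lu21} represents an output function through a basis, computed by a trunk network, and coefficients, computed by a branch network. The two networks may be trained together, which is called monolithic training. Many methods instead settle the basis first. It can be prescribed \cite{cxz}, obtained by principal component analysis \cite{bhks,lu22}, or learned by a network, as in the two-step method of Lee and Shin \cite{ls} and its descendants \cite{nwl}.

The first step of the method of \cite{ls} never looks at the inputs. It selects the basis that represents the outputs best, whether or not the branch can predict the resulting coefficients. Lee and Shin show that this does no harm if the branch can produce every coefficient matrix \cite[Theorem 3.4]{ls}. That hypothesis requires the branch to grow with the data set. Other analyses split the error in a Hilbert space into contributions of the trunk and the branch \cite{lmk,cxz,ht}, but we know of no comparison of the two minima without interpolation. We therefore ask: \emph{for a given architecture, how much larger than the monolithic error can the two-step error be?} We consider the $L^p$ losses for which the method was formulated, with $1\le p<\infty$, and write $\alpha=|1/2-1/p|$.

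Our first contribution is the worst-case ratio (Corollary~\ref{cor:price}). For $p=2$ it equals $\sqrt2$, and the orthonormalization in \cite{ls} is what makes it independent of the trunk. For $p\ne2$ it has order $N^\alpha$. When the first step attains zero loss, the ratio is exactly $1$ for $p=2$ and is $(\frac12+o(1))(2N)^\alpha$ otherwise. Thus, outside $L^2$, a basis that represents all outputs exactly can be much worse than one that does not. The upper bounds are short. For $p=2$ the argument is familiar from clustering after a singular value decomposition \cite{dfkvv} and from tensor truncation \cite{vvm}. For $p\ne2$ the underlying linear geometry is that of projection constants, and we use the reflections and flat matrices of Sobczyk \cite{sob} (see also \cite{kll}) with a theorem of Lewis \cite{lewis}.

Our second contribution, and the main work, is to show that larger nonlinear networks do not escape this linear obstruction. Projection constants alone do not give this, because best approximation from a subspace is a nonlinear map that a branch might learn. We treat two-layer ReLU branches, as used in two of the three experiments of \cite{ls}. The full factor persists for every fixed hidden width and arbitrary weights (Theorem~\ref{thm:sharp}). It persists for unlimited hidden width unless the path norm is exponential in a power of the input dimension, although the monolithic competitor has bounded path norm (Theorem~\ref{thm:path}). Finally, a power of $N$ is lost by every rule that chooses a trunk of polynomial width from the outputs (Theorem~\ref{thm:wide}).

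Each of these three proofs builds on an earlier idea. The first starts from the linearity of the odd part of a bias-free two-layer ReLU network, which Bamberger, Heckel and Krahmer \cite{bhk} used to rule out sparse recovery. Here we must allow biases and work with finitely many samples. The second is a form of depth separation \cite{es,dan}, and it reduces a network to a low-degree polynomial by averaging, in the spirit of \cite{raz}. The third follows Bourgain's use of Walsh multipliers to show that the uniform approximation function of $L^p$ is not polynomial \cite{bou}. Our problem needs the additional fact that the failure is witnessed by a matrix of rank at most $N$.

Section~\ref{sec:setup} fixes the notation. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and the longer proofs are in the appendices.

\section{Problem Setup and Preliminaries}\label{sec:setup}
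A data set is a list of pairs $(f_k,u_k)\in\R^{\mx}\times\R^{\my}$, $k=1,\dots,K$, holding the sensor values of input and output functions. Pairs may be repeated, but equal inputs have equal outputs. Put $U=[u_1,\dots,u_K]$. An unmarked norm $\|\cdot\|$ is the entrywise $\ell_p$ norm. The \emph{relative error} of a map $g:\R^{\mx}\to\R^{\my}$ is $\|[g(f_1),\dots,g(f_K)]-U\|/\|U\|$.

\subsection{Deep Operator Networks}
As in \cite{ls}, an unstacked DeepONet of width $N$ predicts the matrix $\Phi(\mu)C(\theta)$. Here $\Phi(\mu)\in\R^{\my\times(N+1)}$ consists of the constant column $\one$ and the values of the $N$ trunk outputs at the sensors. The columns of $C(\theta)\in\R^{(N+1)\times K}$ are the branch outputs at $f_1,\dots,f_K$. Since the last layer of the branch is affine,
\begin{equation}\label{eq:closed}
\text{for every $\theta$ and every square matrix $T$ there is $\theta'$ with } C(\theta')=TC(\theta).
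\end{equation}
The upper bounds use no other property of the branch.

In the lower bounds the trunk is \emph{interpolating}, meaning that its outputs can take any values at the sensors. A two-layer ReLU trunk with $\my$ hidden neurons suffices. Let $\sigma(t)=\max\{t,0\}$. If $V=\ran\Phi(\mu)$, a two-layer ReLU branch of hidden width $h$ gives the prediction
\begin{equation}\label{eq:net}
g(f)=v_0+\sum_{\ell=1}^h v_\ell\,\sigma(w_\ell\cdot f+\beta_\ell),\qquad v_0,\dots,v_h\in V.
\end{equation}
We call \eqref{eq:net} a \emph{$V$-valued network}, and $\sum_{\ell\ge1}\|v_\ell\|_2\|w_\ell\|_2$ its \emph{path norm}. For an orthonormalized trunk, the path norm is the quantity $L_c$ that \cite[Assumption 4.8]{ls} requires to be bounded.

\subsection{Monolithic and Two-Step Training}
The first step of \cite{ls} finds a minimizer $(\mu^*,A^*)$ of $\|\Phi(\mu)A-U\|$, where $A$ is a free matrix. As there, we suppose that a minimizer exists and that $\Phi^*=\Phi(\mu^*)$ has full column rank. Put $V^*=\ran\Phi^*$ and
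\[
\Etr=\|\Phi^*A^*-U\|,\qquad
\Emono=\inf_{\mu,\theta}\|\Phi(\mu)C(\theta)-U\|,\qquad
\Etwo=\inf_\theta\|\Phi^*C(\theta)-U\|.
\]
Then $\Etr\le\Emono\le\Etwo$. By \eqref{eq:closed}, $\Etwo$ depends on $\Phi^*$ only through $V^*$.

The second step of \cite{ls} factors $\Phi^*=QR$ and minimizes $\|C(\theta)-RA^*\|_2$. For $p=2$ this has the optimal error $\Etwo$, because
\[
\|QC-U\|_2^2=\Etr^2+\|C-RA^*\|_2^2 .
\]
For $p\neq2$, $\Etwo$ is the error of the best possible second step. Our lower bounds therefore apply to the published second step as well, while the upper bound for $p\ne2$ concerns a second step that minimizes the $\ell_p$ loss.

The \emph{price} $\rho_p(N)$ is the least constant such that $\Etwo\le\rho_p(N)\,\Emono$ for all architectures of width $N$, all data sets and all minimizers of the first step. We define $\rho_p^0(N)$ in the same way, restricted to $\Etr=0$. This is the regime of \cite[Theorem 3.5]{ls} with $N\ge\rank U$.

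\section{Upper Bounds}\label{sec:upper}
\subsection{The Least-Squares Loss}
\begin{theorem}\label{thm:two}
If $p=2$, then $\Etwo^2\le\Etr^2+\Emono^2$. In particular $\Etwo\le\sqrt2\,\Emono$, and $\Etwo=\Emono$ when $\Etr=0$.
\end{theorem}
\begin{proof}
Let $P$ be the orthogonal projection onto $V^*$, and let $Y=\Phi(\mu)C(\theta)$ be any prediction. There is a matrix $T$ with $P\Phi(\mu)=\Phi^*T$. By \eqref{eq:closed}, $PY$ is a prediction with trunk $\Phi^*$. Hence
\[
\Etwo^2\le\|U-PU\|^2+\|P(U-Y)\|^2\le\Etr^2+\|U-Y\|^2.\qedhere
\]
\end{proof}

For a branch of the form \eqref{eq:net}, this projection increases neither the hidden width nor the path norm.

\begin{remark}
Suppose that the second step fits coefficients in a basis of $V^*$ with condition number $\kappa$. Comparing its minimizer with the coefficients of $PY$ bounds the squared error by $\Etr^2+\kappa^2\Emono^2$. The factor $\kappa$ does occur. Take orthonormal vectors $\psi_0,\psi_1,\psi_2$ with $\psi_0$ constant, an orthonormal basis $a_1,a_2$ of $\one^\perp\subset\R^3$, and $U=\kappa'\psi_1a_1^\top+\psi_2a_2^\top$ with $1<\kappa'<\kappa$. On three affinely independent inputs, a branch with one ReLU neuron produces exactly the matrices $va^\top+b\one^\top$. With an interpolating trunk and $N=2$ we get $\Etr=0$ and $\Emono=1$. In the basis $(\psi_0,\kappa\psi_1,\psi_2)$ the second step keeps the smaller term of $U$ and has error $\kappa'$. This is consistent with the benefit of orthonormalization observed numerically in \cite{ls}.
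\end{remark}

\subsection{Other Exponents}
We use the following theorem of Lewis \cite{lewis}, which for $p=1$ is a case of John's theorem. Every $n$-dimensional subspace of $L^p$ carries a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le n^\alpha|v|$.

\begin{theorem}\label{thm:upper}
For $1\le p<\infty$,
\begin{equation}\label{eq:upper}
\Etwo\le\frac{1+(2N+1)^\alpha}{2}\,(\Etr+\Emono).
\end{equation}
\end{theorem}
\begin{proof}
Let $X=\Phi^*A^*$ and $Y=\Phi(\mu)C(\theta)$. Both trunks contain $\one$, so $G=V^*+\ran\Phi(\mu)$ has dimension at most $2N+1$. Let $P:G\to V^*$ be the orthogonal projection for the Euclidean norm of Lewis on $G$. The reflection $2P-I$ preserves that norm, so its norm on $(G,\|\cdot\|)$ is at most $(2N+1)^\alpha$. As before, $PY$ is a prediction with trunk $\Phi^*$. Since $PX=X$,
\[
U-PY=\tfrac12(U-X)+\tfrac12(U-Y)+\tfrac12(2P-I)(X-Y).
\]
Apply the triangle inequality, use $\|X-Y\|\le\Etr+\|U-Y\|$, and take the infimum over $Y$.
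\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Reduction to a Linear Branch}
A \emph{template} is a pair $(X,Y)$ of nonzero $\my\times J$ matrices with $n=\rank Y\le N$. For a subspace $V\subset\R^{\my}$ put
\[
e(X,Y)=\frac{\|X-Y\|}{\|X\|},\qquad
e(X,Y;V)=\min_{\ran M\subset V}\frac{\|X-MY\|}{\|X\|},
\]
where $M$ is linear. Fix a factorization $Y=BF$ with $F\in\R^{n\times J}$, and denote the columns of $X$ and $F$ by $x_j$ and $y_j$. On the data $(y_j,x_j)$, the trunk $[\one,B]$ with a linear branch attains the relative error $e(X,Y)$. Since $B$ is injective, the best linear map into $V$ attains $e(X,Y;V)$. The next lemma transfers this gap to nonlinear branches.

\begin{lemma}\label{lem:reduce}
Consider finitely many templates $(X,Y)$ with the same $X$, and let $h\in\mathbb N$ and $\eps>0$. There is one list of outputs $tx_j$, in which every $j$ occurs with the same list of nonzero amplitudes $t$, and for each $Y$ there is a list of inputs in $\R^n$, such that:
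\begin{enumerate}
\item[(i)] the map $f\mapsto Bf$ has relative error at most $e(X,Y)+\eps$;
\item[(ii)] for every subspace $V$, every $V$-valued network of hidden width $h$ has relative error at least $e(X,Y;V)-\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

On a finite data set, the map in (i) is computed by $n\le N$ ReLU neurons with large biases. It is therefore available to monolithic training whenever $h\ge N$.

\subsection{Sharpness of the Upper Bounds}
For $N\ge3$, let $q$ be the largest prime with $q\equiv1\pmod 4$ and $q\le2N-1$. The prime number theorem for arithmetic progressions gives $q/(2N)\to1$.

\begin{lemma}\label{lem:paley}
For every $\eps>0$ there is a template with $\my\le4N$, $\rank X=\rank Y=N$ and $\one\notin\ran X$, in which the columns of $Y$ are pairwise linearly independent, and
\[
e(X,Y)\le2q^{-\alpha},\qquad e(X,Y;\R\one+\ran X)\ge1-\eps .
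\]
\end{lemma}
\begin{proof}
Paley's conference matrix \cite{paley}, divided by $\sqrt q$, is a symmetric matrix $S$ of order $q+1$ with $S^2=I$, zero diagonal, and off-diagonal entries $\pm q^{-1/2}$. The projections $P_\pm=(I\pm S)/2$ have rank $N_0=(q+1)/2$. Let $c=-1$ if $p\le2$ and $c=1$ otherwise. For small $\eta>0$ put
\[
X_0=\diag(P_+,\eta I_{N-N_0}),\quad Y_0=\diag(cP_-,\eta I_{N-N_0}),\quad
X=\begin{bmatrix}X_0\\-X_0\end{bmatrix},\quad Y=\begin{bmatrix}Y_0\\-Y_0\end{bmatrix}.
\]
Distinct columns of $P_-$ make an angle with cosine $\pm q^{-1/2}$, and the other structural claims are immediate.

The matrix $P_+-cP_-$ equals $I$ if $p\le2$ and $S$ otherwise. Moreover $\|S\|/\|I\|=q^{1/p-1/2}$ and $\|P_+\|\ge\frac12\max\{\|I\|,\|S\|\}$. This proves the first inequality.

For the second, let $Z=MY$ with $\ran M\subset\R\one+\ran X$, and let $Z_0$ be half the difference of the upper and lower halves of $Z$. By convexity, $\|X-Z\|/\|X\|\ge\|X_0-Z_0\|/\|X_0\|$. The columns of $Z_0$ lie in $\ran X_0$ and its rows lie in the row space of $Y_0$. Its leading block $Z_1$ therefore satisfies $Z_1=P_+Z_1P_-$, so $\tr Z_1=\tr(SZ_1)=0$. The entrywise matrix $\sgn(P_+)|P_+|^{p-1}$ is a linear combination of $I$ and $S$, so it is orthogonal to $Z_1$. Pairing it with $P_+-Z_1$ and applying H\"older's inequality gives $\|P_+-Z_1\|\ge\|P_+\|$. Finally, $\|P_+\|/\|X_0\|\to1$ as $\eta\to0$.
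\end{proof}

\begin{theorem}\label{thm:sharp}
Let $N\ge3$, $h\in\mathbb N$ and $\eps>0$. There is a data set with $\mx=N$ and $\my\le4N$ on which an interpolating trunk has $\Etr=0$, and:
\begin{enumerate}
\item[(i)] a DeepONet of width $N$ with a linear branch has relative error at most $2q^{-\alpha}+\eps$;
\item[(ii)] for every minimizer of the first step, every $V^*$-valued network of hidden width $h$ has relative error at least $1-\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:paley} and~\ref{lem:reduce}, each with $\eps/2$. The outputs span $\ran X$, which has dimension $N$ and does not contain $\one$. Hence the first step has zero loss, and every minimizer has $V^*=\R\one+\ran X$.
\end{proof}

\begin{corollary}\label{cor:price}
For every $N\ge1$ we have $\rho_2^0(N)=1$ and $\rho_2(N)=\sqrt2$. For $N\ge3$,
\[
\tfrac12q^\alpha\le\rho_p^0(N)\le\tfrac12+\tfrac12(2N+1)^\alpha,
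\qquad \rho_p^0(N)\le\rho_p(N)\le1+(2N+1)^\alpha .
\]
In particular, for $p\ne2$ we have $\rho^0_p(N)=(\frac12+o(1))(2N)^\alpha$, and the constant in \eqref{eq:upper} is asymptotically optimal.
\end{corollary}
\begin{proof}
After Theorems~\ref{thm:two}, \ref{thm:upper} and~\ref{thm:sharp}, the last used with $h\ge N$, only $\rho_2(N)\ge\sqrt2$ remains. Let $X_0=\diag((1+\eta)I_N,I_N)$ and $Y_0=\diag(0,I_N)$, form $X$ and $Y$ as in Lemma~\ref{lem:paley}, and apply Lemma~\ref{lem:reduce}. Then $UU^\top$ is a multiple of $XX^\top$, and all outputs are orthogonal to $\one$. By the Eckart--Young theorem, $V^*$ is spanned by $\one$ and the first $N$ columns of $X$. The first $N$ columns of $MY$ vanish, and the last $N$ columns of $X$ are orthogonal to $V^*$. Thus $e(X,Y;V^*)=1$, while $e(X,Y)\to2^{-1/2}$ as $\eta\to0$.
\end{proof}

\begin{example}
Let $p=1$ and $N=51$, so that $q=101$. Each column of $P_+$ is a spike on an oscillating background. The competitor $-P_-$ reproduces the background and gets the sign of the spike wrong, which gives $e(X,Y)=2/(1+\sqrt{101})$. The exact basis ties the spike to the background, and its best linear prediction is zero. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:upper} give $5.52<\rho_1^0(51)<5.58$.
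\end{example}

\subsection{Overparameterized Branch Networks}
The data of Lemma~\ref{lem:reduce} have amplitudes whose range is exponential in $h$. The next theorem uses binary inputs and a polynomial range of nonzero amplitudes, and it places no bound on the hidden width.

\begin{theorem}\label{thm:path}
Let $N\ge3$ and $\eps>0$. For all sufficiently large integers $k$, there is a data set with inputs in $\{\pm1\}^{\mx}$, $\mx=2Nk^{18}$, and outputs in $[-1,1]^{\my}$, $\my\le4N$, on which an interpolating trunk has $\Etr=0$, and:
\begin{enumerate}
\item[(i)] a DeepONet of width $N$, with a two-layer ReLU branch of hidden width $\mx$ and path norm bounded independently of $k$, has relative error at most $2q^{-\alpha}+\eps$;
\item[(ii)] for every minimizer of the first step, every $V^*$-valued network of any hidden width and of path norm at most $2^{k/2}$ has relative error at least $1-\eps$.
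\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{remark}
A sufficiently large branch does interpolate these data, as \cite[Theorem 3.4]{ls} requires. Part (ii) shows that any such two-layer ReLU branch has path norm above $2^{k/2}$. For $p=2$ and $\Etr=0$, in contrast, the proof of Theorem~\ref{thm:two} matches every monolithic network without any increase of the path norm.
\end{remark}

\subsection{Overparameterized Trunk Networks}
One may also widen the trunk and choose it by a better rule. The following result covers every rule that depends only on the outputs, including principal component analysis.

\begin{theorem}\label{thm:wide}
Let $p\ne2$ and $a\ge1$. There is $\delta=\delta(p,a)>0$ such that, for all sufficiently large $N$ and every $h$, some list of outputs with $\rank U\le N$ has the following property. For every subspace $V\subset\R^{\my}$ of dimension at most $N^a$, there are inputs with $\mx\le N$ and a DeepONet of width $N$ with a linear branch, such that every $V$-valued network of hidden width $h$ has more than $N^\delta$ times the error of that DeepONet.
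\end{theorem}
\begin{proof}
See Appendix~\ref{app:wide}.
\end{proof}

\section{Conclusions}
For the least-squares loss, two-step training with orthonormalization is within a factor $\sqrt2$ of monolithic training for every architecture. For any other $p$, the worst-case factor has order $N^{|1/2-1/p|}$. A much larger two-layer ReLU branch does not reduce it, and a polynomially wider trunk still loses a power of $N$. The order of the steps matters. If the trunk is interpolating, one can train the branch against a free basis matrix and fit the trunk afterwards, and this attains $\Emono$ for every $p$.

These results compare global minima on worst-case data, and they do not address the speed of an optimizer. For $p\ne2$, the leading constant of $\rho_p(N)$, unlike that of $\rho_p^0(N)$, is determined only within a factor of two. We have also not determined the best exponent in Theorem~\ref{thm:wide}, or how much additional depth in the branch removes the loss.

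\appendix
\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
The data will occupy many scales. On most scales no bias is comparable to the preactivations, and the increments of the odd part of the network are then linear.

Normalize $\|X\|=1$. We treat one $Y$ and write $e(V)=e(X,Y;V)\le1$. The parameters $\eta,r,\delta,R,L$ are chosen in this order. Each need only be small or large enough, with $R^p$ an integer, so the same values serve finitely many $Y$.

\emph{The data.} Choose $\eta>0$ so small that, whenever each column of $F'$ is within Euclidean distance $\eta$ of the corresponding column of $F$,
\begin{equation}\label{eq:perturb}
\|X-BF'\|\le e(X,Y)+\eps,\qquad \|X-MF'\|\ge e(V)-\eps/2
\end{equation}
for all $V$ and all linear $M:\R^n\to V$. To obtain the second inequality, note that it is trivial if $\|MF'\|>2$. Otherwise $M$ is bounded by a constant depending only on $F$ and the dimensions, because $F$ has full row rank and $F'$ is close to $F$. Then $M(F-F')$ is uniformly small.

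Let $r>hn$. Choose points $y_{ji}$, $1\le i\le r$, within distance $\eta$ of $y_j$, so that all $Jr$ points have different Euclidean norms and any $n$ of them are linearly independent. There is $\delta\in(0,1)$ such that $\delta\le\|y_{ji}\|_2\le1/\delta$, and such that each unit vector $w$ satisfies $|w\cdot y_{ji}|\ge\delta$ with at most $n-1$ exceptions. Take $R>\delta^{-2}$ with $R^p\in\mathbb N$, and an integer $L>2h+1$. The data consist of the pairs
\[
\pm(R^sy_{ji},\,R^sx_j),\qquad 1\le s\le L,
\]
each repeated $R^{(L-s)p}$ times. Different choices of $(s,j,i,\pm)$ give different inputs, and the outputs do not depend on $Y$. The multiplicities give every scale the same weight in the loss, so (i) follows from \eqref{eq:perturb}.

\emph{The lower bound.} Let $g$ be as in \eqref{eq:net}, with relative error $E$. After absorbing constant neurons and rescaling, we may assume $\|w_\ell\|_2=1$. Put
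\[
g_o(f)=\tfrac12(g(f)-g(-f)),\qquad d_s(j,i)=x_j-R^{-s}g_o(R^sy_{ji}).
\]
By convexity,
\begin{equation}\label{eq:odd}
\sum_{s,j,i}\|d_s(j,i)\|^p\le LrE^p .
\end{equation}
For each $j$, retain $r-hn$ indices $i$ for which $|w_\ell\cdot y_{ji}|\ge\delta$ for all $\ell$. Call $s\in\{2,\dots,L\}$ \emph{good} if no $|\beta_\ell|$ lies in $I_s=[\delta R^{s-1},R^s/\delta]$. A number lies in at most two of these intervals, so at least $L-1-2h$ values of $s$ are good.

Let $s$ be good, let $y$ be a retained point, and let $t\in\{R^{s-1},R^s\}$. Then $z=t\,w_\ell\cdot y$ satisfies $|z|\in I_s$, and
\[
\frac{\sigma(z+\beta_\ell)-\sigma(-z+\beta_\ell)}2=
\begin{cases}
z,&\beta_\ell>R^s/\delta,\\
0,&\beta_\ell<-R^s/\delta,\\
\frac12\big(z+\beta_\ell\sgn(w_\ell\cdot y)\big),&|\beta_\ell|<\delta R^{s-1}.
\end{cases}
\]
The case depends only on $\ell$ and $s$. Hence $g_o(ty)=tM_sy+c_s(y)$, where $M_s:\R^n\to V$ is linear and $c_s(y)$ does not depend on $t$. Eliminating $c_s$ gives
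\[
d_s(j,i)-R^{-1}d_{s-1}(j,i)=(1-R^{-1})(x_j-M_sy_{ji}).
\]
Let $F'$ have as its $j$th column the mean of the retained $y_{ji}$. By Jensen's inequality, the sum of $\|x_j-M_sy_{ji}\|^p$ over retained pairs is at least $(r-hn)\|X-M_sF'\|^p$. Sum over good $s$, and use Minkowski's inequality, \eqref{eq:perturb} and \eqref{eq:odd}. This yields
\[
E\ge\frac{R-1}{R+1}\left(\frac{L-1-2h}{L}\cdot\frac{r-hn}{r}\right)^{1/p}\big(e(V)-\eps/2\big).
\]
For large $r$, $R$ and $L$, this proves (ii).\qed

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}
We encode the inputs of the template as correlations between bits. A small branch can read these correlations. The mean response of any branch of moderate path norm, however, is nearly a low-degree polynomial in them.

Take the template of Lemma~\ref{lem:paley} with $\eps/2$, normalized so that $\|X\|=1$. Scale $Y=BF$ so that the entries of $F$ are at most $1/2$ in modulus. Constants and $o(\cdot)$ terms may depend on the template and on $p$, but not on the network, and limits are taken as $k\to\infty$. Put
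\[
\tau=k^{-7},\qquad\eta=k^{-8},\qquad r=k^{18}.
\]

\emph{The data.} An input $f$ consists of pairs of signs $(a_{il},a'_{il})$, $1\le i\le N$, $1\le l\le r$. For $z\in[-1,1]^N$, let $\mathbb P_z$ make these pairs independent, with probabilities $(1+z_ia_{il}a'_{il})/4$. The empirical correlations
\begin{equation}\label{eq:zhat}
\hat z_i(f)=\frac1r\sum_la_{il}a'_{il}
=\frac1r\sum_l\big(\sigma(a_{il}+a'_{il})+\sigma(-a_{il}-a'_{il})\big)-1
\end{equation}
satisfy $\mathbb P_z(\|\hat z-z\|_\infty>\eta)\le2Ne^{-k^2/2}$ by Hoeffding's inequality. For large $k$ there is therefore a distribution $\mathbb P'_z$ with rational probabilities, supported on $\{\|\hat z-z\|_\infty\le\eta\}$, whose $\ell_1$ distance from $\mathbb P_z$ is at most $4^{-k}$.

Let $\mathcal T=\{i/k^2:i\in\mathbb Z,\ |i|\le k^2\}$. Give the amplitudes $t=\pm\tau$ the weight $\omega_t=1/2$, and give each $t\in\mathcal T$ a rational weight $\omega_t\in[\tau^{2p},2\tau^{2p}]$. Then
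\begin{equation}\label{eq:weights}
\sum_t\omega_t=1+o(1),\qquad\Big(\sum_t\omega_t|t|^p\Big)^{1/p}=(1+o(1))\tau .
\end{equation}
For each $j$, $t$ and $f$, include the pair $(f,tx_j)$ with multiplicity proportional to $\omega_t\mathbb P'_{ty_j}(f)$. The $y_j$ are pairwise linearly independent, so the points $ty_j$ with $t\ne0$ are at distance at least $c\tau>2\eta$ from each other and from $0$. Thus equal inputs have equal outputs. As in Theorem~\ref{thm:sharp}, $\Etr=0$ and $V^*=\R\one+\ran X$.

By \eqref{eq:weights}, the relative error of a map $g$ is $(1+o(1))E(g)/\tau$, where
\[
E(g)^p=\sum_t\omega_t\sum_j\E'_{ty_j}\|g(f)-tx_j\|^p .
\]
By \eqref{eq:zhat}, the map $g_0=B\hat z$ has hidden width $2Nr=\mx$ and path norm $2\sqrt2\sum_i\|Be_i\|_2$. Minkowski's inequality gives $E(g_0)\le(1+o(1))\tau\|X-Y\|+O(\eta)$, which proves (i).

\emph{The mean response.} Let $g$ be a $V^*$-valued network of path norm at most $2^{k/2}$. The function $G(z)=\E_zg$ is a polynomial in $z$ with coefficients in $V^*$. We extend $\E_z$ polynomially to complex $z$ with $\|z\|_\infty\le1$. For every real frequency vector $\xi$,
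\begin{equation}\label{eq:char}
|\E_ze^{\mathrm i\,\xi\cdot f}|=\prod_{i,l}\big|\cos\xi_{il}\cos\xi'_{il}-z_i\sin\xi_{il}\sin\xi'_{il}\big|\le1
\end{equation}
by the Cauchy--Schwarz inequality. Also $\E_zf=0$, so affine functions have constant expectation.

Consider a neuron with preactivation $s=w\cdot f+\beta$, and put $A=\|w\|_1\le\sqrt{\mx}\|w\|_2$. If $|\beta|\ge A$, the neuron is affine on the cube. Otherwise $|s|\le2A$, and the Fourier series of $|s|$ gives
\[
\sigma(s)=\frac{s+A}2-\frac{4A}{\pi^2}\sum_{\nu=1,3,5,\dots}\frac1{\nu^2}\cos\frac{\nu\pi s}{2A}.
\]
By \eqref{eq:char}, $\E_z\sigma(s)$ is within $A/2$ of a constant. Hence $G$ is within Euclidean distance $\sqrt{\mx}\,2^{k/2}$ of a constant vector on the whole polydisc.

Let $\varphi(t)$ be the matrix with columns $G(ty_j)-tx_j$, and let $Q$ be its Taylor polynomial of degree $k$ at $0$. Cauchy's estimates on $|t|=2$ give
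\[
\max_{-1\le t\le1}\|\varphi(t)-Q(t)\|=O(\sqrt{\mx}\,2^{-k/2})=o(\tau).
\]
On the cube, $\|g(f)-g(0)\|_2\le\sqrt{\mx}\,2^{k/2}$. Replacing $\E_z$ by $\E'_z$ thus changes the mean of $g$ by $o(\tau)$. The inequalities of Jensen and Minkowski now show that
\begin{equation}\label{eq:Eprime}
E':=\Big(\sum_t\omega_t\|Q(t)\|^p\Big)^{1/p}\le E(g)+o(\tau).
\end{equation}

\emph{Extracting a linear map.} Let $m_Q=\max_{[-1,1]}\|Q\|$. Markov's inequality for polynomials, applied after composition with linear functionals, gives $\|Q'\|\le k^2m_Q$ and $\|Q'''\|\le k^6m_Q$ on $[-1,1]$. Every point of that interval is within $1/(2k^2)$ of $\mathcal T$, so $m_Q\le2\max_{\mathcal T}\|Q\|\le2\tau^{-2}E'$. By Taylor's formula,
\[
\tau\|Q'(0)\|\le\frac{\|Q(\tau)\|+\|Q(-\tau)\|}2+\frac{\tau^3k^6m_Q}6\le\Big(1+\frac1k\Big)E'.
\]
Finally $Q'(0)=DG(0)F-X$, and $DG(0)$ is a linear map into $V^*$. So $\|Q'(0)\|\ge1-\eps/2$ by Lemma~\ref{lem:paley}. With \eqref{eq:Eprime}, this gives $E(g)/\tau\ge1-\eps/2-o(1)$ and proves (ii).\qed

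\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}
In this appendix, functions on a discrete cube carry the $L^p$ norm of the uniform probability measure. The norm of a matrix is the $\ell_p$ sum of the norms of its columns. This normalization does not affect relative errors.

Fix $b=\lceil12a\rceil+16$. For $T\subset\{1,\dots,s\}$, let $\chi_T(x)=\prod_{i\in T}x_i$ on $\{\pm1\}^s$. Call $T$ \emph{low} if $|T|\le s/b$ and \emph{high} if $|T|\ge s/2$. Let $\mathcal S$ be the convex set of operators $S$ on $L^p(\{\pm1\}^s)$ whose diagonal entries $d_T=\langle S\chi_T,\chi_T\rangle$ satisfy
\[
d_T=1\quad\text{for low }T,\qquad|d_T|\le2^{-s}\quad\text{for high }T.
\]
The next lemma rests on the principle that uniformly bounded $L^p$ multipliers extend holomorphically; compare \cite{hmm}.

\begin{lemma}\label{lem:mult}
There is $c=c(p,b)\in(0,1/8]$ such that, for every $s$, some matrix $H_0$ with columns in $L^p(\{\pm1\}^s)$ satisfies $\|H_0\|=1$ and $\|SH_0\|\ge e^{cs}/8$ for all $S\in\mathcal S$.
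\end{lemma}
\begin{proof}
Let $S\in\mathcal S$ have operator norm $\Lambda$, so that $\Lambda\ge1$ and $|d_T|\le\Lambda$. Averaging the conjugates of $S$ by translations shows that the multiplier $D\chi_T=d_T\chi_T$ has norm at most $\Lambda$. On complex functions its norm is at most $2\Lambda$. Define
\[
Q(\zeta)=\sum_Td_T\Big(\frac{1-\zeta}2\Big)^{|T|}\Big(\frac{1+\zeta}2\Big)^{s-|T|}.
\]
Let $1/p+1/p'=1$ and $0<\lambda<1$. The functions on $\{\pm1\}$ with values
\[
\phi=2^{1/p}\big(\lambda^{1/p},(1-\lambda)^{1/p}e^{\mathrm i\vartheta}\big),\qquad
\psi=2^{1/p'}\big(\lambda^{1/p'},(1-\lambda)^{1/p'}e^{-\mathrm i\vartheta}\big)
\]
have norm one in $L^p$ and $L^{p'}$, respectively. Expanding in characters gives $\E[(D\phi^{\otimes s})\psi^{\otimes s}]=Q(\zeta)$ at
\[
\zeta=\lambda^{1/p'}(1-\lambda)^{1/p}e^{\mathrm i\vartheta}+\lambda^{1/p}(1-\lambda)^{1/p'}e^{-\mathrm i\vartheta}.
\]
Since $p\ne2$, the two coefficients differ when $\lambda\ne1/2$. These points then form a nondegenerate ellipse, whose real semiaxis tends to $1$ as $\lambda\to1/2$. Fix $\lambda$ so that its interior contains $[-3/4,\zeta_0]$, where $\zeta_0=1-1/b$. By the maximum principle, $|Q|\le2\Lambda$ inside the ellipse.

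For $\zeta\in[-1,1]$, $Q(\zeta)$ is the mean of $d_T$ when $T$ contains each index independently with probability $(1-\zeta)/2$. Hoeffding's inequality gives
\[
|Q|\le2\Lambda e^{-s/8}\ \text{ on }[-\tfrac34,-\tfrac12],\qquad|Q(\zeta_0)-1|\le2\Lambda e^{-s/(2b^2)}.
\]
Let $\omega\in(0,1)$ be the harmonic measure at $\zeta_0$ of the segment $[-\frac34,-\frac12]$, in the interior of the ellipse slit along that segment. It does not depend on $s$. The two-constants theorem, which is the maximum principle for $\log|Q|$, gives $|Q(\zeta_0)|\le2\Lambda e^{-\omega s/8}$. Hence $\Lambda\ge e^{cs}/4$ with $c=\min\{\omega/8,1/(2b^2)\}$.

Now let $\mathcal N$ be a finite $\frac12$-net of the unit sphere, and put $\kappa=e^{cs}/8$. Then $\max_{v\in\mathcal N}\|Sv\|\ge\kappa$ for every $S\in\mathcal S$. The set of vectors that dominate $(\|Sv\|^p)_{v\in\mathcal N}$ for some $S\in\mathcal S$ is convex, and it is disjoint from $(-\infty,\kappa^p)^{\mathcal N}$. Separation yields probability weights $\pi_v$ with $\sum_v\pi_v\|Sv\|^p\ge\kappa^p$ on $\mathcal S$. Take the vectors $\pi_v^{1/p}v$ as the columns of $H_0$.
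\end{proof}

\emph{The templates.} Let $s$ be the largest integer with $2\cdot4^s\le N$. Append the columns $2^{-s}\chi_T$, for all $T$, to $H_0$. The resulting matrix $H$ has $1\le\|H\|\le2$. Let $P$ be the orthogonal projection onto the span of the low characters.

Put $d=2^b$, and index the sensors by $\Omega=\{\pm1\}^{s\times d}$. For $\iota\in\{1,\dots,d\}^s$, let $J_\iota$ be the isometry that regards a function on $\{\pm1\}^s$ as a function of the coordinates $x_{1,\iota_1},\dots,x_{s,\iota_s}$ of $\Omega$. Its adjoint $J_\iota^*$ is a conditional expectation and so contracts $L^p$. Let $X$ be the concatenation of the blocks $J_\iota PH$ over all $\iota$. Its columns lie in
\[
V_0=\operatorname{span}\{J_\iota\chi_T:\ T\text{ low},\ \iota\text{ arbitrary}\},\qquad\dim V_0\le2^sd^{s/b}=4^s .
\]
Let $Y_\iota$ be $X$ with block $\iota$ replaced by $-J_\iota(I-P)H$. Then $1\le\rank Y_\iota\le4^s+2^s\le N$ and $\|X-Y_\iota\|=\|H\|$.

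\emph{Choosing the block.} Let $\dim V\le N^a$. Adding $V_0$ to $V$ can only decrease $e(X,Y_\iota;V)$. We may thus assume that $V\supset V_0$ and that $m=\dim V\le2N^a\le2\cdot8^a4^{as}$.

Take an Auerbach basis $v_1,\dots,v_m$ of $V\subset L^p(\Omega)$. Then $\|v_i\|=1$, and $|v|\le\|v\|\sum_i|v_i|$ pointwise for all $v\in V$. The set $\Gamma=\{\sum_i|v_i|\le2m\}$ has measure $|\Gamma|\ge1/2$, and
\begin{equation}\label{eq:cut}
\|1_\Gamma v\|_{L^2}\le2m\|v\|\qquad(v\in V).
\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $1_\Gamma V$. The sum of $\|\Pi\chi\|_{L^2}^2$ over all characters of $\Omega$ is at most $m$. For high $T$ and uniformly random $\iota$, the character $J_\iota\chi_T$ is uniform among at least $d^{s/2}$ characters. So we can fix $\iota$ with
\begin{equation}\label{eq:miss}
\sum_{T\text{ high}}\|\Pi J_\iota\chi_T\|_{L^2}^2\le m\,2^{s-bs/2}.
\end{equation}

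\emph{The linear gap.} Let $\ran M\subset V$. Block $\iota$ of $X-MY_\iota$ equals $WH$, where $W=J_\iota P+MJ_\iota(I-P)$ takes values in $V$. We claim that $\|WH\|\ge e^{cs}/16$ for large $s$.

Suppose not. The appended columns then give $\|W\chi_T\|\le4^s$ for every $T$. Consider $S=|\Gamma|^{-1}J_\iota^*1_\Gamma W$. For low $T$ we have $W\chi_T=J_\iota\chi_T$, so $d_T=1$. For high $T$, \eqref{eq:cut} and \eqref{eq:miss} give
\[
|d_T|=|\Gamma|^{-1}|\langle1_\Gamma W\chi_T,\Pi J_\iota\chi_T\rangle|
\le4m^{3/2}2^{(5/2-b/4)s}\le C_a2^{-3s/2}\le2^{-s}
\]
once $s$ is large in terms of $a$. Thus $S\in\mathcal S$, and Lemma~\ref{lem:mult} yields $e^{cs}/8\le\|SH_0\|\le2\|WH\|$. This contradiction proves the claim.

Put $\delta=c/2$. Since $\|H\|\le2$ and $N<8\cdot4^s$, for large $N$ we obtain
\[
e(X,Y_\iota;V)\ge\frac{e^{cs}}{32}\,e(X,Y_\iota)\ge2N^\delta e(X,Y_\iota).
\]
The number $e(X,Y_\iota)$ is positive and independent of $\iota$. Apply Lemma~\ref{lem:reduce} to the finite family $(X,Y_\iota)$, with $\eps$ less than half this number. The outputs that it provides do not depend on $\iota$ or $V$, and the theorem follows.\qed

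\end{document}
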